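# Trajectory Stitching Attains the Minimax Error of Off-policy Bootstrapping and Per-step Normalization Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a policy can be evaluated from complete off-policy trajectories when many states are seen rarely or never. Consider $n$ trajectories from a known behaviour policy, in a task with $S$ states, horizon $2\le H\le\sqrt S$ and coverage coefficient $C\ge2$. Up to universal constants, the minimax error is

$$
\min\left\{1,\ \sqrt{\frac Cn}+\frac Cn\cdot\frac{K}{H(K^{1/H}-1)}\right\},\qquad K=\min\{S,nH\}.
$$

The state space therefore costs $S^{1-1/H}$ at a fixed horizon and $S/\log S$ at long horizons. Che et al. (2024) made over-parameterized target TD converge on trajectory data by normalizing importance ratios at every step. We show that their correction, and every nonnegative per-step correction with the same convergence guarantee, pays the full factor $S$ even at horizon three. The same TD update converges and attains the minimax error once the observed steps are stitched into new, weighted trajectories.

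## 1. Introduction

Off-policy evaluation predicts the return of one policy from data generated by another. Multiplying importance ratios along a trajectory gives an unbiased estimate, but its variance can grow exponentially with the horizon. Temporal difference (TD) learning avoids these products by bootstrapping, at the risk of divergence under function approximation.

Che et al. (2024) removed this risk for trajectory data. They combined a target network, over-parameterized linear features and per-step normalized importance sampling (NIS), and proved convergence on every batch of trajectories. Their statistical error bound decays with the smallest visit count in the dataset. It becomes uninformative as soon as one state-action pair is seen only once, which is typical in a large state space. The sharp analyses of tabular evaluation similarly assume that all relevant states are visited often.

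This paper measures the cost of rare states, first for NIS and then for all estimators. Section 3 shows that the convergence guarantee forces a per-step correction to be normalized, and that normalization forces an error of order $\min\{1,CS/n\}$.

Our main result identifies exactly how much of this error can be removed. Section 4 proves that no estimator reduces the term $CK/n$ by more than a factor of order $H(K^{1/H}-1)$. Section 5 achieves this reduction while keeping the TD update and its convergence guarantee. For example, with $H=3$, $C=2$ and $n=S$, NIS has constant worst-case error, whereas the optimal error has order $n^{-1/3}$. The upper and lower bounds match without logarithmic factors. They involve neither the number of actions nor a smallest visitation probability.

## 2. Background

**Notation.** We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Let $z_+=\max\{z,0\}$ and
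$$L_H(z)=H(z^{1/H}-1).$$
For $z\ge1$, this quantity decreases to $\log z$ as $H$ grows.

**Markov Decision Process.** We consider episodic tasks with at most $S$ nonterminal states in total, arranged in at most $H$ layers. The first layer contains only the initial state $s_1$. Each action leads to the next layer or to a terminal state, which has one action and value zero. Action sets are finite and of arbitrary size.

Fix any discount $\gamma\in(0,1)$. Rewards are scaled so that the return $G=\sum_h\gamma^{h-1}r(s_h,a_h)$ of every possible trajectory lies in $[0,1]$. An action in layer $h$ *pays one* if its reward is $\gamma^{1-h}$.

**Offline Value Prediction.** The learner knows a target policy $\pi$ and a behaviour policy $\mu$ whose support contains that of $\pi$. It observes $n$ independent complete trajectories of $\mu$ and estimates $v_\pi=\mathbb E_\pi G$. Let $d_\pi(s)$ and $d_\mu(s)$ be the probabilities of visiting $s$. We assume the coverage condition
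$$d_\pi(s)\pi(a|s)\le C\,d_\mu(s)\mu(a|s)\qquad\text{for all }s,a.$$
With $\rho(a|s)=\pi(a|s)/\mu(a|s)$ and $\bar\rho(s)=\max_a\rho(a|s)\ge1$, it reads
$$\bar\rho(s)\,d_\pi(s)\le C\,d_\mu(s).\tag{1}$$

The minimax error is $\mathcal R_n=\inf_{\hat v}\sup\mathbb E|\hat v-v_\pi|$. The infimum includes randomized estimators, and the supremum runs over tasks and policy pairs with parameters $(S,H,C)$. Throughout, $S\ge4$, $H\ge2$, $C\ge2$, and
$$K=\min\{S,nH\},\qquad L=L_H(K),\qquad \varepsilon_n=\min\left\{1,\sqrt{\frac Cn}+\frac{CK}{nL}\right\}.$$

**Over-parameterized Target TD.** Let the rows of $M$ be the features of the observed nonterminal state-action pairs, and assume that $M$ has full row rank. Let $R$ contain their rewards, and let $D$ be a positive diagonal matrix of data weights. On trajectory data, every nonterminal pair used for bootstrapping is also trained. The next-step features therefore equal $\hat PM$, where $\hat P$ is a weighted empirical transition matrix. Over-parameterized target TD (OTTD) with period $m$ is
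$$\theta_{t+1}=\theta_t-\eta M^\top D\left[M\theta_t-R-\gamma\hat PM\theta_{m\lfloor t/m\rfloor}\right].$$

**Proposition 2.1** (Che et al., 2024, Theorems 3.2 and 4.2). *Suppose that $\|\hat P\|_\infty\le1$. For sufficiently small $\eta>0$ and all sufficiently large $m$, the values $M\theta_t$ converge from every initial point to*
$$\hat q=(I-\gamma\hat P)^{-1}R.$$

The limit on observed pairs does not depend on the features. Its accuracy is decided by the choice of $\hat P$.

## 3. Limits of Normalized IS Correction

### 3.1 Per-step Corrections

Consider the observed transitions leaving one state-action pair, with successors $(s_i',a_i')$. A *per-step correction* maps the list of probability pairs $(\pi(a_i'|s_i'),\mu(a_i'|s_i'))$ to nonnegative weights $w_i$, treating its entries symmetrically. The corresponding row of $\hat P$ puts weight $w_i$ on the $i$-th successor. We call the correction *normalized* if $\sum_iw_i\le1$ for every list.

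NIS takes $w_i=\rho(a_i'|s_i')/\sum_j\rho(a_j'|s_j')$, with $0/0=0$. Averaging ratios truncated at one is another normalized correction.

Che et al. also allow truncated trajectories, whose last pair they loop back to itself. Their guarantee on these datasets requires normalization.

**Proposition 3.1.** *A per-step correction gives the conclusion of Proposition 2.1 for all trajectory datasets, full-row-rank features and discounts if and only if it is normalized.*

### 3.2 A Three-step Counterexample

**Theorem 3.2.** *For $H\ge3$ and every $n$, there is a task with parameters $(S,H,C)$ and a single initial action $a_1$ on which every normalized per-step correction satisfies*
$$\mathbb E|\hat q(s_1,a_1)-v_\pi|\ge\frac14\min\left\{1,\frac{CS}{16n}\right\}.$$

The task has many short corridors. In a constant fraction of them, the target action is never observed. Ordinary importance sampling compensates by enlarging the contribution of the other corridors, and normalization forbids this. Both proofs are in A.1.

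## 4. Value Prediction Error Lower Bound

Part of this error is unavoidable, even with a known behaviour policy.

**Theorem 4.1.** *For all $S\ge4$, $H\ge2$, $C\ge2$ and $n\ge1$,*
$$\mathcal R_n\gtrsim\varepsilon_n.$$
*The bound holds with two actions and a deterministic target policy.*

The hard task has $B$ corridors of length $h\le H$, each with two lanes. At every step, the target action keeps or switches lanes according to a hidden sign. The value depends on the product of a corridor's signs, so nothing is learned until all $h$ steps of some corridor have been observed. Those observations may come from different trajectories.

The other action moves to a random corridor. It supplies coverage and reveals no sign. If each step is observed with probability somewhat below $B^{-1/h}$, then probably no corridor is observed in full. Coverage nevertheless allows the corridors to carry target probability of order $CB^{1-1/h}/n$. Optimizing $B$ and $h$ gives the second term of $\varepsilon_n$. The proof is in A.2.

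Any fixed linearly independent features represent every value function in this construction exactly. Supplying them to the learner does not affect the bound.

## 5. Learning with Stitched Trajectories

We now build a weighted dataset on which OTTD matches Theorem 4.1. The construction uses the policies and $(S,H,C)$, and never looks at the rewards.

### 5.1 Stitching and Reweighting

Replace $K$ by $\max\{K,\sqrt{n/C}\}$ and update $L$ accordingly. Split the data into three equal batches. In this subsection, $n$ then denotes the size of one batch. Set
$$\kappa=\lceil16\log K\rceil,\qquad \ell=\left\lfloor\frac n{4C}\right\rfloor,\qquad p=\frac1{16CH},\qquad \tau=\max\left\{2,\frac K{HL^2}\right\}.$$

Independently *accept* each observed step $(s,a,s')$ with probability $\rho(a|s)/\bar\rho(s)$. A step from $s$ is accepted with probability $1/\bar\rho(s)$. Conditional on acceptance, it has the law of a step of $\pi$. We move *particles* along accepted steps, one layer at a time.

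**Batch 1: frequent states.** Let $F$ be the set of states with at least $\kappa$ accepted steps.

**Batch 2: paths inside $F$.** Start $\ell$ particles at $s_1$. At each state in $F$, assign distinct accepted steps to the particles present, in index order. Drop a particle if no accepted step remains or if it is at a nonterminal state outside $F$. Keep each completed path with weight $1/\ell$.

**Batch 3: the remaining paths.** Each trajectory independently launches a particle along its first step, with probability $p\rho(a_1|s_1)\le1$. The particle has weight $w=1$. At a later state $s$ visited by $n_s$ trajectories and $j_s\ge1$ particles, proceed as follows.

- Give the particles disjoint blocks of $b=\lfloor n_s/j_s\rfloor$ of these trajectories, in index order. Put $x=\bar\rho(s)/b$.
- If a particle's block has $y$ accepted steps from $s$, multiply its weight by $\xi=xy$.
- If $y=0$, the particle dies. Otherwise, it follows a uniformly chosen accepted step of its block.

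Distinct particles arrive along distinct trajectories, so $b\ge1$. *Flag* a particle if it ever arrives at a nonterminal state with $w>\tau$. Flagging does not change its motion. Keep each completed, unflagged path that visits a nonterminal state outside $F$, with weight $w/(np)$.

Let $\zeta_i$ be the kept paths and $\omega_i$ their weights. Give each transition $(s,a,r,s',a')$ of $\zeta_i$ the weight $\omega_i$. Form $D$ and $\hat P$ from the weighted frequencies, run OTTD, and report
$$\hat v=\frac{\sum_i\omega_i\,\hat q(s_1,a_1^i)}{\sum_i\omega_i},$$
where $a_1^i$ is the first action of $\zeta_i$. If no path is kept, report zero.

### 5.2 Value Prediction Error Bound

**Theorem 5.1.** *The stitched dataset always satisfies the condition of Proposition 2.1. If $S\ge H^2$, then for every $n$ and every task with parameters $(S,H,C)$,*
$$\mathbb E|\hat v-v_\pi|\lesssim\varepsilon_n.$$
*Consequently, $\mathcal R_n\asymp\varepsilon_n$.*

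The proof is in A.3. Its main difficulty is that a particle's weight depends on visit counts, which come from the same data as its path. After a change of measure by that weight, the data look like one target trajectory and $n-1$ independent behaviour trajectories. Under this measure, steps with small blocks raise the sum of the factors $\xi-1$ by only $O(CK/n)$ on average. The arithmetic–geometric mean inequality then limits the probability of a flag.

**Table 1.** The error term added to $\sqrt{C/n}$, up to constants and capped at one, for $H\le\sqrt S$.

| Regime | Lower bound for normalized per-step corrections | Minimax |
|---|---|---|
| $H=3$, $S\le nH$ | $CS/n$ | $CS^{2/3}/n$ |
| $3\le H\le\log S$, $S\le nH$ | $CS/n$ | $CS^{1-1/H}/(Hn)$ |
| $H\ge\max\{3,\log S\}$, $S\le nH$ | $CS/n$ | $CS/(n\log S)$ |
| $H\ge3$, $S\ge nH$ | $1$ | $Cn^{-1/H}$ |

**Remark 5.2.** For $H>\sqrt S$, our bounds differ by at most a factor of order $\log S$. Batch 2 alone, with $F$ equal to all states, has error $O(\sqrt{C/n}+CK/n)$ at every horizon by Lemma A.3. We have not closed this gap.

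**Remark 5.3.** Che et al. bound the largest error over all state-action pairs. Our lower bounds apply to that error too. Our upper bound concerns the policy's value, since values at unseen pairs cannot be recovered without further assumptions.

## 6. Related Work

The closest statistical results concern tabular off-policy evaluation. Jiang and Li (2016) derived a Cramér–Rao bound. Xie et al. (2019) matched it within a factor $H$ in mean squared error by marginalized importance sampling, allowing arbitrary action sets. Yin and Wang (2020) removed that factor for finite action sets, and Ren et al. (2021) obtained nearly horizon-free bounds. These guarantees depend on a smallest visitation probability, through either the error or the required sample size. Duan and Wang (2020) study minimax evaluation with linear features, and Mou and Qian (2024) study TD under incomplete coverage in Markov reward processes. To our knowledge, neither side of the state-space term in $\varepsilon_n$ was previously known.

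For one-step problems, the minimax theory is developed by Li et al. (2015) and Wang et al. (2017). Zeng et al. (2024) show that standard estimators have bias of order $S/n$ with $S$ discrete contexts, and prove a lower bound with a logarithmic saving when propensities are unknown. Theorem 3.2 is an elementary missing-mass argument of this kind. It also reflects the observation of Byrd and Lipton (2019) that highly expressive models can ignore importance weights. Theorem 4.1 needs a different mechanism because propensities are known.

Our constructions use several established ideas. Fonteneau et al. (2013) assemble artificial trajectories from observed transitions, and Batch 2 is a form of the per-state rejection sampling of Mandel et al. (2016). Limiting large weights follows truncated importance sampling (Ionides, 2008). Our change of measure adapts the size-biased spine method of Lyons et al. (1995), which has a counterpart for particle methods (Andrieu et al., 2010). Jia et al. (2024) design tasks in which whole trajectories remain uninformative despite coverage, to obtain exponential lower bounds under function approximation. Theorem 4.1 pursues this idea with hidden parities and a limited number of states.

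## 7. Conclusion

Per-step normalization makes over-parameterized bootstrapping converge, but loses the probability carried by unobserved actions. For $H\le\sqrt S$, the resulting error term can be reduced by a factor of order $H(K^{1/H}-1)$ and no further. The reduction requires changing only the dataset given to TD. Our upper bound assumes layered tasks and a known coverage bound, and its constants are large. Adapting to unknown coverage, and sharing data across time in tasks with cycles, remain open.

## A. Appendix

### A.1 Per-step Correction Proofs

**Proof of Proposition 3.1.** A normalized correction satisfies the condition of Proposition 2.1.

Conversely, suppose a list of length $k$ receives weights with $\sum_iw_i>1$. Choose $\gamma<1$ with $\gamma\sum_iw_i>1$. Take $k$ pairs at distinct states whose action probabilities form this list. The complete directed graph on these pairs, including loops, has an Euler circuit that ends with a loop. This circuit is a truncated trajectory followed by its appended loop. On this dataset, every row of $\hat P$ equals $(w_1,\dots,w_k)$.

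Use zero rewards and orthonormal features. One target period multiplies the fitted values by $E+\gamma(I-E)\hat P$, where $E=(I-\eta D)^m$. For $0<\eta\le1/\max_iD_{ii}$, the matrix $E$ is diagonal with entries in $[0,1)$. The iteration matrix is then nonnegative, and every row sum exceeds one. Positive initial values diverge for every $m$. ∎

**Proof of Theorem 3.2.** Put $B=\lfloor(S-1)/2\rfloor\ge S/4$ and $f=\min\{1,CB/(4n)\}$. The single initial action leads to each of $u_1,\dots,u_B$ with probability $f/B$ and terminates otherwise. The single action at $u_j$ leads to $u_j'$. At $u_j'$ there are two terminating actions, and only the first pays one. The target always takes the first, and the behaviour policy takes it with probability $1/C$. All other rewards vanish. Coverage holds and $v_\pi=f$.

Every successor of the initial pair has probability pair $(1,1)$, so each of its $n$ transitions has weight at most $1/n$. By normalization, $\gamma\hat q(u_j)\le1$. Moreover, $\hat q(u_j)=0$ unless the first action was observed at $u_j'$. Given that a particular trajectory enters $u_j$, this observation has probability at most
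$$\frac1C+\frac{nf}{BC}\le\frac34.$$
Hence $\mathbb E\hat q(s_1,a_1)\le3f/4$, and the expected error is at least $f/4$. ∎

### A.2 Proof of the Lower Bound

We use Le Cam's inequality in the following form. Suppose two priors on tasks give constant values that differ by $\Delta$, and their data laws are within total variation distance $1/2$. Then $\mathcal R_n\ge\Delta/4$.

**Lemma A.1.** *If the integers $h,B$ satisfy $2\le h\le H$, $1\le B\le n$ and $2Bh\le S$, then*
$$\mathcal R_n\ge\frac14\min\left\{1,\frac{CB^{1-1/h}}{16n}\right\}.$$

*Proof.* Put
$$u=\min\left\{\frac8C,\frac{B^{1-1/h}}{2n}\right\}\le\frac12,\qquad f=\frac{Cu}8\le1.$$
Besides $s_1$, the states are $(t,j,z)$ with $2\le t\le h$, $1\le j\le B$ and $z\in\{\pm1\}$. The task depends on signs $\sigma_{j,t}$ for $1\le t\le h$. There are two actions.

- *Follow* at $s_1$ terminates with probability $1-f$, and otherwise moves to $(2,j,\sigma_{j,1})$ for a uniform $j$. For $t<h$, it moves from $(t,j,z)$ to $(t+1,j,z\sigma_{j,t})$. At $(h,j,z)$ it terminates, and pays one if $z\sigma_{j,h}=1$.
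- *Jump* moves to a uniform state of the next layer, and terminates from layer $h$.

All other rewards vanish. The target always follows. The behaviour policy follows with probability $1/C$ at $s_1$ and with probability $u$ elsewhere.

Coverage holds at $s_1$. For a state $s$ in layer $t\ge2$, the behaviour policy jumps in layers $1$ and $t-1$ with probability at least $1/4$. Thus $d_\mu(s)\ge1/(8B)$, and
$$d_\pi(s)\le f/B\le Cu\,d_\mu(s).$$

Under the prior indexed by $\chi\in\{\pm1\}$, draw the signs of each corridor independently of the other corridors, uniformly subject to $\prod_t\sigma_{j,t}=\chi$. The value is $f$ for $\chi=1$ and zero for $\chi=-1$.

Call the actions, corridor indices, termination times and jump destinations the *skeleton* of the data. The skeleton is independent of the signs. Let $U_{j,t}$ count the follow steps that use $\sigma_{j,t}$. These counts are functions of the skeleton. The data are determined by the skeleton and the signs with $U_{j,t}\ge1$.

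Put $a=nu/B$, so that $u\le a\le B^{-1/h}/2$. We have $\mathbb EU_{j,1}\le a$. A trajectory reaches corridor $j$ in layer $t+1$ either by following or by an independent uniform jump. Therefore
$$\mathbb E[U_{j,t+1}\mid U_{j,1},\dots,U_{j,t}]\le uU_{j,t}+a.$$
The right side is at most $2aU_{j,t}$ when $U_{j,t}\ge1$. Iterating gives
$$\mathbb P\left(\min_tU_{j,t}\ge1\right)\le\mathbb E\left[U_{j,h}\prod_{t<h}\mathbf 1\{U_{j,t}\ge1\}\right]\le a(2a)^{h-1}\le\frac1{2B}.$$

With probability at least $1/2$, every corridor therefore has an unused sign. Given such a skeleton, the used signs are independent and uniform under both priors. The data laws are within total variation distance $1/2$, which proves the lemma. ∎

**Proof of Theorem 4.1.** Choose
$$h=\min\{H,\max\{2,\lceil\log K\rceil\}\},\qquad B=\min\{n,\lfloor S/(2h)\rfloor\}.$$
Since $S\ge4$ and $2\le K\le S$, we have $2h\le S$ and $h\le3\log K$. Also $\min\{n,S/(4h)\}\le B\le K$.

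If $h=H$, then $K^{1/H}\ge e^{1/3}$, so $L\ge HK^{1/H}/4$. Hence
$$B^{1-1/h}\ge\frac K{4HK^{1/H}}\ge\frac K{16L}.$$
If $h<H$, then $h\ge\log K$, so $B^{1/h}\le e$. Using $h\le3L$ gives
$$B^{1-1/h}\ge e^{-1}\min\left\{n,\frac K{12L}\right\}.$$
In both cases, Lemma A.1 yields $\mathcal R_n\gtrsim\min\{1,CK/(nL)\}$.

For the other term, let $\delta=\frac18\min\{1,\sqrt{C/n}\}$. The target's initial action has behaviour probability $1/C$. It leads with probability $\frac12\pm\delta$ to a state whose only action pays one. All other outcomes terminate without reward. The Kullback–Leibler divergence between the two data laws is at most
$$\frac nC\cdot\frac{4\delta^2}{1/4-\delta^2}\le\frac12.$$
Pinsker's and Le Cam's inequalities give $\mathcal R_n\ge\delta/2$. ∎

### A.3 Bound of Value Estimation Error

**Convergence and the fixed point.** The kept paths are complete, so their weighted transition matrix is substochastic on the trained pairs. Proposition 2.1 applies. Multiply the fixed-point equation of each pair in layer $h$ by $\gamma^{h-1}$ and by the total weight of that pair. Summing over pairs telescopes along each path and gives
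$$\hat v=\frac{\sum_i\omega_iG(\zeta_i)}{\sum_i\omega_i}\in[0,1].\tag{2}$$

**Reductions.** The error bound is immediate if $n<12C$. It is also immediate if $\min\{S,nH\}<H^2$. In that case $K=nH<H^2$, so $K^{1/H}<3$, $L<2H$ and $\varepsilon_n=1$.

Enlarging $K$ to $\sqrt{n/C}$ makes $CK/(nL)$ at most $\sqrt{C/n}$. Passing to the batch size changes only constants. From now on, $n\ge4C$ is the batch size. Put
$$\lambda_s=nd_\mu(s),\qquad\beta=CK/n.$$
Since $\sum_s\lambda_s\le nH$, we have
$$K\ge H^2,\qquad \frac1K\le\sqrt{\frac Cn},\qquad\sum_s\min\{1,\lambda_s\}\le K.\tag{3}$$
It remains to prove an error bound of order $\sqrt{C/n}+\beta/L$. We repeatedly use that a binomial variable $Y$ satisfies
$$\mathbb Ee^{tY}\le\exp\big((e^t-1)\mathbb EY\big)\qquad(t\in\mathbb R).\tag{4}$$

**Lemma A.2** (parameters). *We have $H\tau L^2\lesssim K$. If $H\ge5$, then $H\kappa L^2\lesssim K$. If $H\ge3$, then $L_{H-2}(\tau)\gtrsim L$.*

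*Proof.* For $H\le4$, we have $L\le2\sqrt K$, so $HL^2\le16K$. For $H\ge5$, we have $L\le5K^{1/5}$, so $HL^2\le25K^{9/10}$. This proves the first two claims.

For the third, put $z=K^{1/H}$. Since $L\le Hz$, we have $\tau\ge z^{H-2}/H^3$, and hence $\tau^{1/(H-2)}\ge z/27$. If $z\ge54$, then
$$L_{H-2}(\tau)\ge(H-2)z/54\ge L/162.$$
If $z<54$, then $L\le Hz\log z\le54\log K$, and
$$L_{H-2}(\tau)\ge\log\tau\ge\log\max\left\{2,\frac{\sqrt K}{(54\log K)^2}\right\}\gtrsim\log K\gtrsim L.\qquad∎$$

Write $\zeta\subset F$ when every nonterminal state of the path $\zeta$ lies in $F$.

**Lemma A.3** (frequent states). *Let $g$ be a $[0,1]$-valued function of trajectories, and let $\hat g_2$ be its weighted sum over the paths kept from Batch 2. Then*
$$\mathbb E\big|\hat g_2-\mathbb E_\pi[g\mathbf 1\{\zeta\subset F\}]\big|\lesssim\sqrt{C/n},\qquad \mathbb E\,\mathbb P_\pi(\zeta\not\subset F)\le\kappa\beta.$$
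*If $F$ is replaced by the set of all states, the first bound holds with $\sqrt{C/n}+\beta$, without requiring $K\ge H^2$.*

*Proof.* Condition on $F$. Continue each dropped particle by fictitious independent steps of $\pi$. Given the past and the current acceptance marks, distinct accepted steps are independent and have the target law. The extended paths are therefore $\ell$ independent trajectories of $\pi$.

Let $Y_s$ count their visits to $s$, and let $A_s$ count the accepted steps from $s$ in Batch 2. Both are binomial. With $\alpha_s=\lambda_s/\bar\rho(s)$, we have $\mathbb EA_s=\alpha_s$, and (1) gives $\mathbb EY_s\le\alpha_s/4$. At most $(Y_s-A_s)_+$ particles are dropped at $s$ for lack of steps. By $z_+\le e^{z-1}$ and (4),
$$\mathbb E(Y_s-A_s)_+\le\mathbb E(Y_s-\alpha_s/2)_++\mathbb E(\alpha_s/2-A_s)_+\le e^{-\alpha_s/15}.$$
This expectation is also at most $\alpha_s/4$. No independence between $Y_s$ and $A_s$ is needed.

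Applying (4) to Batch 1 with $t=1/16$ gives $\mathbb P(s\in F)\le e^{\alpha_s/15}/K$. The expected number of particles dropped for lack of steps is thus at most
$$\frac1K\sum_s\min\{1,\alpha_s\}\le1.$$
Comparison with the average over the extended paths bounds the error by $\ell^{-1/2}+\ell^{-1}\lesssim\sqrt{C/n}$. If $F$ contains all states, the expected number dropped is at most $K$, which proves the last claim.

Finally, the accepted count in Batch 1 has the law of $A_s$, so
$$\mathbb P(s\notin F)\le\kappa\,\mathbb E(1+A_s)^{-1}\le\kappa/\alpha_s.$$
Since $d_\pi(s)\le C\alpha_s/n$, a union bound gives
$$\mathbb E\,\mathbb P_\pi(\zeta\not\subset F)\le\frac Cn\sum_s\min\{\alpha_s,\kappa\}\le\kappa\beta.\qquad∎$$

We turn to Batch 3. Let $\mathcal F_h$ contain its data and random choices up to arrival in layer $h$. The blocks in that layer are $\mathcal F_h$-measurable.

Fix an index $i$. Trajectory $i$ launches a particle with probability $p$, and each factor $\xi$ has conditional mean one. The final weight of this particle divided by $p$, taken to be zero if there is no launch, is therefore the density of a probability measure $Q_i$.

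**Lemma A.4** (change of measure). *Under $Q_i$, particle $i$ follows a complete trajectory of $\pi$, and the following hold.*

1. *Given $\mathcal F_h$, its factor at $s$ has the law of $x(1+\mathrm{Bin}(b-1,1/\bar\rho(s)))$ and is independent of its next step.*
2. *Given that it visits $s\ne s_1$, the count $n_s$ has the law of $1+\mathrm{Bin}(n-1,d_\mu(s))$.*
3. *Given the same event, $j_s$ is stochastically dominated by $1+\mathrm{Bin}(n-1,pd_\pi(s))$.*

*Proof.* In the first layer, the change of measure conditions trajectory $i$ to launch. Its step then has the target law, and the other trajectories are unaffected.

In a later layer, fix the steps and marks in the particle's block. The probability of choosing a given member, multiplied by the density factor $\xi$, is
$$xy\cdot\frac{\mathbf 1\{\text{the member is accepted}\}}y=\frac{\bar\rho(s)}b\,\mathbf 1\{\text{the member is accepted}\}.$$
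Under $Q_i$, we may therefore choose a member uniformly and condition its step to be accepted. All other steps keep their original independent laws. This proves the first statement and identifies the law of the path.

Consider the multiset of positions of the $n-1$ trajectories that are not carrying the particle. The old carrier and the newly chosen member occupy the same state, so exchanging them leaves this multiset unchanged. Its elements then take independent steps of $\mu$, independently of the particle's step. The multiset thus evolves as $n-1$ independent behaviour trajectories, independently of the particle's path. This proves the second statement.

For the third, continue dead particles by fictitious independent steps of $\pi$. Blocks are disjoint, so the real or fictitious steps of all particles are conditionally independent and have the target law. Each other index launches independently with probability $p$. Counting extended paths through $s$ proves the claim. ∎

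Let $x_h$ be the value of $x$ for particle $i$ in layer $h$, with $x_h=0$ after termination. Call its step *costly* if $x_h>1/H$.

**Lemma A.5** (total cost).
$$\mathbb E_{Q_i}\sum_{h=2}^Hx_h\mathbf 1\{x_h>1/H\}\le11\beta.$$

*Proof.* Condition on a visit to $s$, and put $\nu=npd_\pi(s)$. By (1), $\bar\rho(s)\nu\le\lambda_s/(16H)$. Since $x\le2\bar\rho(s)j_s/n_s$,
$$x\mathbf 1\{x>1/H\}\le2\left(x-\frac1{2H}\right)_+\le\frac{4\bar\rho(s)(j_s-2\nu)_++H^{-1}(\lambda_s/2-n_s)_+}{n_s}.$$
Lemma A.4, inequality (4) and $z_+^2\le e^z$ give
$$\mathbb E(j_s-2\nu)_+^2\le e,\qquad\mathbb E(\lambda_s/2-n_s)_+^2\le1.$$
The second bound uses that $n_s$ stochastically dominates $\mathrm{Bin}(n,d_\mu(s))$. The law of $n_s$ also gives
$$\mathbb En_s^{-2}\le2\,\mathbb E\frac1{n_s(n_s+1)}\le\frac2{\lambda_s^2},\qquad\mathbb En_s^{-2}\le1.$$

By Cauchy–Schwarz, the conditional expected cost is at most $11\bar\rho(s)\min\{1,1/\lambda_s\}$. Multiply by $d_\pi(s)$ and sum over states. By (1) and (3), the result is at most
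$$\frac{11C}n\sum_s\min\{\lambda_s,1\}\le11\beta.\qquad∎$$

**Lemma A.6** (flags). *$Q_i(\text{particle }i\text{ is flagged})\lesssim\beta/L+1/K$.*

*Proof.* On arrival at a nonterminal state, the weight is a product of at most $H-2$ factors. No flag occurs if $H=2$. For $H\ge3$, let $Z$ be the running sum of the terms $\xi-1$. Padding the product with ones and applying the arithmetic–geometric mean inequality gives
$$w\le\left(1+\frac Z{H-2}\right)^{H-2}.$$
A flag therefore requires $Z>T:=L_{H-2}(\tau)$ at some time. By Lemma A.2, $T\ge c_0L\ge c_0\log K$ for a universal $c_0>0$.

By Lemma A.4, the conditional mean and variance of $\xi-1$ are both at most $x$. Split $Z$ into three parts: the conditional means of costly steps, the centred terms of costly steps, and the terms of all other steps.

By Lemma A.5 and Markov's inequality, the first part ever exceeds $T/3$ with probability at most $33\beta/T$. The second part is a martingale. By Doob's inequality, it ever exceeds $T/3$ with probability at most $99\beta/T^2$.

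For the other steps, $x\le1/H$, and these values of $x$ sum to at most one. For $t>0$, inequality (4) gives
$$\log\mathbb E_{Q_i}[e^{t(\xi-1)}\mid\mathcal F_h]\le tx+\frac{e^{tx}-1-tx}x\le x(e^t-1).$$
By the maximal inequality for nonnegative supermartingales, the third part ever exceeds $T/3$ with probability at most $\exp(e^t-tT/3)$. Taking $t=3/c_0$ makes this $O(1/K)$. Adding the three bounds proves the lemma. ∎

**Lemma A.7** (weighted particles). *Let $g$ be a $[0,1]$-valued function of trajectories, with $\bar g=\mathbb E_\pi g$. Let $\hat g_3$ be the sum of $wg(\zeta)/(np)$ over all completed, unflagged particles of Batch 3. Then*
$$\mathbb E|\hat g_3-\bar g|\lesssim\sqrt{\frac{CH\bar g}n}+\frac\beta L+\frac1K.$$

*Proof.* For $2\le h\le H+1$, let $w_h$ be the weight of particle $i$ on arrival in layer $h$. Let $g_h\in[0,1]$ be the conditional expectation of $g$ under $\pi$, given its path so far. Freeze both quantities at termination or at the first flag. Set $w_hg_h=0$ if the particle was never launched or died before being frozen. Let $X_i=w_{H+1}g_{H+1}$.

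Under the original measure, $w_hg_h$ is a martingale with mean $p\bar g$. Indeed, $\xi$ has conditional mean one, and given any $y\ge1$ the chosen step has the target law. Launches are independent, and different particles use disjoint blocks. Their martingale increments in each layer are thus conditionally independent. Consequently, the $X_i$ are pairwise uncorrelated.

Put $e_h=\mathbb E_{Q_i}[w_hg_h]$, so that $e_2=\bar g$. Changing measure at the freezing time gives $\mathbb EX_i^2\le p\,e_{H+1}$. By Lemma A.4, an unfrozen step multiplies $w_hg_h$ by at most $1+x_h$ in conditional $Q_i$-expectation. At such a step, $w_hg_h\le\tau$. Therefore
$$e_{h+1}\le(1+1/H)e_h+\tau\,\mathbb E_{Q_i}[x_h\mathbf 1\{x_h>1/H\}].$$
Lemma A.5 yields $e_{H+1}\le3(\bar g+11\tau\beta)$. By Lemma A.2,
$$\operatorname{Var}\left(\frac1{np}\sum_iX_i\right)\lesssim\frac{CH}n(\bar g+\tau\beta)=\frac{CH\bar g}n+\frac{H\tau}K\beta^2\lesssim\frac{CH\bar g}n+\frac{\beta^2}{L^2}.$$

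The sum $(np)^{-1}\sum_iX_i$ has mean $\bar g$ and differs from $\hat g_3$ only by the flagged particles. The same change of measure gives
$$\mathbb E[X_i\mathbf 1\{i\text{ is flagged}\}]\le p\,Q_i(i\text{ is flagged}).$$
Lemma A.6 completes the proof. ∎

**Proof of Theorem 5.1.** Let $g$ be any $[0,1]$-valued function of trajectories. Apply Lemma A.3 to $g$. Conditionally on Batch 1, apply Lemma A.7 to $g\mathbf 1\{\zeta\not\subset F\}$. Jensen's inequality and (3) give
$$\mathbb E\left|\sum_i\omega_ig(\zeta_i)-\mathbb E_\pi g\right|\lesssim\sqrt{\frac Cn}+\frac\beta L+\sqrt{\frac{CH}n\min\{1,\kappa\beta\}}.\tag{5}$$
For $H\le4$, the last term is at most $2\sqrt{C/n}$. For $H\ge5$, it is at most $\beta\sqrt{H\kappa/K}\lesssim\beta/L$ by Lemma A.2.

By (2), and also when no path is kept,
$$|\hat v-v_\pi|\le\left|\sum_i\omega_iG(\zeta_i)-v_\pi\right|+\left|\sum_i\omega_i-1\right|.$$
Applying (5) with $g=G$ and with $g=1$ gives $\mathbb E|\hat v-v_\pi|\lesssim\sqrt{C/n}+\beta/L$. The error is also at most one. Together with Theorem 4.1, this proves $\mathcal R_n\asymp\varepsilon_n$. ∎
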